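# The TAP Free Energy Determines Posterior Fluctuations in All Directions: Bayes-Optimal Gaussian-Design Regression with Bounded Priors at Generic Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian linear regression with i.i.d. Gaussian design in the proportional regime. The prior is i.i.d. and correctly specified, and its support is compact with at least three points. For all but countably many noise levels, we prove that the posterior covariance equals the inverse negative Hessian of the Thouless–Anderson–Palmer (TAP) free energy at its Bayes-optimal local maximizer, up to an error that vanishes in operator norm. More generally, derivatives of the optimized TAP free energy give every posterior cumulant of order at least two, simultaneously for all normalized linear statistics, including those chosen after seeing the data. Consequences include dimension-free moment bounds and a Bernstein–von Mises theorem that is uniform over directions with delocalized response. No log-concavity or high-temperature condition is needed.

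## 1 INTRODUCTION

In high-dimensional regression, the TAP free energy corrects the errors of mean-field variational inference (Krzakala et al., 2014). For spherical priors, Qiu and Sen (2023) proved that it gives the log-evidence at high noise. Yu and Liu (2025) removed the restriction on the noise by comparison with ridge regression, and Liu and Yu (2026) sharpened the error. For i.i.d. priors, Celentano et al. (2023) constructed a local TAP maximizer that recovers the posterior marginals.

Inference often concerns a contrast $\theta\cdot\beta$ that involves many coordinates, and $\theta$ may be suggested by the data. Its posterior variance depends on a large number of small correlations. The variational approximation is a product measure and contains none of them. The classical remedy is *linear response*: add a linear term to the free energy and differentiate the optimum (Plefka, 1982; Kappen and Rodríguez, 1998; Giordano et al., 2018). This raises the question:

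> *Does the TAP free energy describe the posterior in every direction at once?*

An approximation of the log-evidence with error $o(p)$ cannot answer it. A unit tilt changes the centered log-evidence by order one, and exponentially many directions must be controlled together.

Even a bounded covariance is difficult to establish in mean-field models. For the Sherrington–Kirkpatrick (SK) model at high temperature, it was conjectured by Talagrand (2011). At zero field, El Alaoui and Gaitonde (2024) proved the bound and Brennecke et al. (2024) proved convergence in operator norm to the TAP resolvent. Brennecke, Xu and Yau (2023) allow a field under a high-temperature condition. Davies et al. (2026) and Lee, Sandhu and Shi (2026) use the TAP Hessian of tilted SK measures to sample at high temperature. For regression, Lee, Deb and Mukherjee (2025) prove posterior central limit theorems at low signal-to-noise ratio, and Sáenz and Sur (2026) describe finite-dimensional marginals.

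We answer the question for Gaussian designs and matched, compactly supported i.i.d. priors with at least three support points. The result holds whenever the replica symmetric (RS) potential has a unique nondegenerate minimizer, which excludes only countably many noise levels. It covers cumulants of every order $k\ge2$, and it applies on both sides of a first-order phase transition.

The proof writes the tilted evidence exactly as its TAP approximation times a remainder $W$, and shows that $\ln W$ is affine to every finite order. Following Yu and Liu (2025), we first replace a nonlinear term of the functional by a tangent. We then condition on a stationary point of this surrogate and compute derivatives of the replicated moments of $W$. The Kac–Rice analysis of TAP solutions follows Fan, Mei and Montanari (2021), and its use for contiguity follows Huang (2024). Conditional moment computations around a center go back to Subag (2017) and Bolthausen (2019).

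Section 2 gives the setting, Section 3 the main result, and Section 4 its proof. Three supporting lemmas are proved in the supplement.

## 2 PRELIMINARIES

Fix $\alpha=N/p$ and $\Delta>0$. We observe $X\in\mathbb R^{N\times p}$ and
$$y=X\beta_0+\sqrt\Delta\,z,$$
where $X_{ij}\sim\mathcal N(0,1/N)$, $\beta_0\sim\pi^{\otimes p}$ and $z\sim\mathcal N(0,I_N)$ are all independent. The posterior is $\nu$ and its mean is $\bar\beta$. The *Nishimori identity* says that, jointly with the data, $\beta_0$ is distributed as one more posterior sample.

Let $T(\beta)=(\beta_j,\beta_j^2)_{j\le p}\in\mathbb R^{2p}$. For $\theta\in\mathbb R^{2p}$, put
$$\mathcal Z(\theta)=\int e^{\theta\cdot T(\beta)-|y-X\beta|^2/2\Delta}\,\pi^{\otimes p}(d\beta).$$
The derivatives of $\ln\mathcal Z$ at $0$ are the posterior cumulants of $T$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix or multilinear map. Constants $c,C$ do not depend on $p$.

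### 2.1 TAP Free Energy

For $\lambda\in\mathbb R^{2p}$, let $Q_\lambda\propto e^{\lambda\cdot T}\pi^{\otimes p}$. Under $Q_\lambda$, the vector $T$ has mean $\mu(\lambda)=(m_j,s_j)_{j\le p}$ and block-diagonal covariance $B(\lambda)$. When $\pi$ has compact support with at least three points, $\lambda\mapsto\mu$ is a diffeomorphism onto an open set. Put $v_j=s_j-m_j^2$ and $V=N^{-1}\sum_jv_j$. The TAP free energy is
$$F(\mu)=\Phi(\mu)-\mathrm{KL}(Q_\lambda\,\|\,\pi^{\otimes p}),\qquad \Phi(\mu)=-\frac{|y-Xm|^2}{2\Delta}-\frac N2\ln\Big(1+\frac V\Delta\Big).$$
Its stationary points are the zeros of
$$\Theta(\lambda):=\lambda-\nabla\Phi(\mu(\lambda))=-\nabla F(\mu(\lambda)).$$

### 2.2 RS Formula

Let $i(\gamma)$ and $\mathrm{mmse}(\gamma)$ be the mutual information and the minimum mean squared error of the scalar channel $h=\gamma\beta+\sqrt\gamma Z$, where $\beta\sim\pi$ and $Z\sim\mathcal N(0,1)$. The RS potential is
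$$\phi(\gamma)=i(\gamma)+\tfrac\alpha2(\Delta\gamma-\ln\gamma).$$

**Assumption 1.** The support of $\pi$ is compact and has at least three points. The potential $\phi$ has a unique global minimizer $\gamma_*$, and $\phi''(\gamma_*)>0$.

The condition on $\phi$ fails for at most countably many $\Delta$. Indeed, $\min\phi$ is concave in $\Delta$, and the minimizer is unique wherever this function is differentiable. If the minimizer is degenerate, then $\Delta$ is a critical value of $1/\gamma-\mathrm{mmse}(\gamma)/\alpha$, which is nonconstant and analytic (Guo et al., 2011).

Let $E_*=\mathrm{mmse}(\gamma_*)$, and let $\mathcal L_*$ be the law of $h$ at $\gamma_*$. The conditions $\phi'=0$ and $\phi''>0$ read
$$\frac1{\gamma_*}=\Delta+\frac{E_*}\alpha,\qquad A:=\frac{\gamma_*^2}{\alpha}\,\mathbb E\big[\mathrm{Var}(\beta\mid h)^2\big]<1.\tag{1}$$

Assumption 1 is in force from now on. We use two known results, stated in our normalization.

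**Lemma 1** (Barbier et al., 2019). *Consider the model with $\lfloor ap\rfloor$ rows and the same entry variance, and let $\beta$ be a posterior sample. For all $a$ in a co-countable set containing $\alpha$, $|\beta\cdot\beta_0|/p$ converges in probability to $\mathbb E_\pi\beta^2-E(a)$. The function $E$ is continuous on this set, and $E(\alpha)=E_*$.*

**Lemma 2** (Celentano et al., 2023). *There is $\kappa>0$ such that, with probability tending to one, $F$ has a local maximizer $\hat\mu=\mu(\hat\lambda)$ with $|\hat\mu-\mathbb E_\nu T|=o_P(\sqrt p)$ and $-\nabla^2F(\hat\mu)\succeq\kappa I$.*

We also use the following *blowing-up property*, a consequence of the transportation inequalities of Marton and Talagrand (Ledoux, 2001). Consider $O(p)$ independent variables, each either standard Gaussian or uniformly bounded. For every $\eta>0$ there is $c>0$ such that any set of probability at least $e^{-cp}$ has a Euclidean $\eta\sqrt p$-neighborhood of probability at least $1-e^{-cp}$.

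## 3 MAIN RESULT

For small $\theta$, let $\Lambda(\theta)$ be the value of the local maximum of $\theta\cdot\mu+F(\mu)$ that continues $\hat\mu$. Then
$$\nabla\Lambda(0)=\hat\mu,\qquad\nabla^2\Lambda(0)=\Sigma:=\big(-\nabla^2F(\hat\mu)\big)^{-1}.$$

**Theorem 1.** *Under Assumption 1, the following hold as $p\to\infty$.*

*(a) For every fixed $k\ge2$,*
$$\sup_{|\theta|\le1}\Big|\nabla^k\ln\mathcal Z(0)[\theta,\dots,\theta]-\nabla^k\Lambda(0)[\theta,\dots,\theta]\Big|\xrightarrow{P}0.$$
*In particular, $\|\mathrm{Cov}_\nu(T)-\Sigma\|\xrightarrow{P}0$.*

*(b) We have $|\mathbb E_\nu T-\hat\mu|=O_P(1)$ and $\|\mathbb E_\nu T-\hat\mu\|_\infty=o_P(1)$. For every deterministic sequence of unit vectors $\theta_p$, also $\theta_p\cdot(\mathbb E_\nu T-\hat\mu)=o_P(1)$.*

*Proof.* This follows from Lemmas 5, 7 and 8, as shown in Section 4.4. ∎

**Corollary 1.** *Under Assumption 1:*

*(i) For each $k\ge1$ there is $C_k$ such that, with probability tending to one, $\sup_{|\theta|\le1}\mathbb E_\nu|\theta\cdot(T-\mathbb E_\nu T)|^k\le C_k$.*

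*(ii) Let $\eta_p\to0$, and let $d_{BL}$ be the bounded Lipschitz distance. Then*
$$\sup_{|\theta|\le1,\ \|\Sigma\theta\|_\infty\le\eta_p}d_{BL}\Big(\mathrm{Law}_\nu\big(\theta\cdot(T-\mathbb E_\nu T)\big),\ \mathcal N(0,\theta^\top\Sigma\theta)\Big)\xrightarrow{P}0.$$

Some condition on $\theta$ is needed in (ii), since a single coordinate has a bounded posterior. Ours can be checked from the TAP solution. For a deterministic $\theta$, part (b) allows centering at $\theta\cdot\hat\mu$.

*Proof.* Section 4.1 shows that $\|\nabla^k\Lambda(0)\|\le C_k$ for $k\ge2$, which gives (i).

For (ii), use (2) below with $\theta_0=0$, so that $B\lambda'=\Sigma\theta$. In $z_k$, the term containing only $\lambda'$ is bounded at site $j$ by $C\lambda_j'\cdot B_j\lambda_j'$. Its Euclidean norm is therefore at most $C\|\Sigma\theta\|_\infty$. Every other term contains some $\lambda^{(i)}$ with $2\le i<k$. By induction,
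$$|\lambda^{(k)}|+|\mu^{(k)}|\le C_k\big(\|\Sigma\theta\|_\infty+N^{-1/2}\big),\qquad k\ge2.$$
Since $\nabla^{k+1}\Lambda(0)[\theta,\dots,\theta]=\theta\cdot\mu^{(k)}$, all posterior cumulants of order at least three vanish uniformly. The method of moments finishes the proof. ∎

## 4 PROOF OF THE MAIN RESULT

Stationarity gives $\hat\lambda_j=(\hat h_j,-\hat\gamma/2)$, where
$$\hat\gamma=\frac1{\Delta+\hat V},\qquad \hat h=\hat\gamma\hat m+X^\top\hat u,\qquad \hat u=\frac{y-X\hat m}\Delta.$$
The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *For every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one,*
$$\nu^{\otimes2}\Big(\big||\beta^1-\bar\beta|^2-pE_*\big|+\big|(\beta^1-\bar\beta)\cdot(\beta^2-\bar\beta)\big|>\varepsilon p\Big)\le e^{-cp}.$$

**Lemma 4.** *In probability, $\hat\gamma\to\gamma_*$, $|\hat u|^2/N\to\gamma_*$, and the empirical law of $\hat h$ converges to $\mathcal L_*$ in the Wasserstein distance $\mathcal W_2$.*

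### 4.1 A Tangent Surrogate

Work on the event where Lemma 2 holds and $\|X\|\le C_0:=2+\alpha^{-1/2}$.

The derivatives of $\mu(\lambda)$ act site by site and are cumulants of bounded variables, so they have bounded norm. Next, $|\nabla V|=O(N^{-1/2})$, $\|\nabla^2V\|=2/N$ and $\nabla^3V=0$. Hence $\nabla^2\Phi$ is bounded and the higher derivatives of $\Phi$ are $O(N^{-1/2})$. Thus every derivative of $\Theta$ is bounded.

The Jacobian of $\Theta$ is $J=I-\nabla^2\Phi\,B$. At $\hat\lambda$ it has the bounded inverse $I+\nabla^2\Phi\,\Sigma$. By the inverse function theorem, $\Theta^{-1}$ exists on a ball of constant radius, with bounded derivatives of every order. Since $\nabla\Lambda=\mu\circ\Theta^{-1}$, the derivatives of $\Lambda$ of order at least two are bounded on this ball.

Let $\Theta(\lambda(t))=\theta_0+t\theta$, with $\theta_0$ in this ball and $|\theta|\le1$. Differentiating $k\ge2$ times at $t=0$ gives
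$$J\lambda^{(k)}=\nabla^2\Phi\,z_k+O(N^{-1/2}),\qquad z_k:=\mu^{(k)}-B\lambda^{(k)},\qquad\|z_k\|_1\le C_k.\tag{2}$$
The $\ell^1$ bound holds because each term of $z_k$ is a sitewise product of at least two vectors of bounded Euclidean norm.

Fix a small $\delta>0$. Only constants written $C_\delta$ may depend on it. Let $\gamma$ be the point of the grid $\delta N^{-1/2}\mathbb Z$ nearest to $\hat\gamma$. Define the surrogate $F_\gamma$ by replacing $\ln(1+V/\Delta)$ with $\gamma V$ in $F$. At $\hat\mu$ we have $|\nabla F_\gamma|\le C\delta$ and
$$-\nabla^2F_\gamma=-\nabla^2F+\tfrac N2\hat\gamma^2\,\nabla V\nabla V^\top+O(N^{-1/2})\succeq\tfrac\kappa2I.$$
The same inverse function argument gives a nondegenerate stationary point $\mu^0=\mu(\lambda^0)$ of $F_\gamma$ with $|\lambda^0-\hat\lambda|\le C\delta$. It satisfies
$$\lambda_j^0=(h_j,-\gamma/2),\qquad\omega:=h-\gamma m^0=X^\top u,\qquad u=(y-Xm^0)/\Delta.\tag{3}$$

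Call a triple $(\gamma,h,u)$, with $\gamma$ in the grid, *typical* if
$$|\gamma-\gamma_*|+\Big|\frac{|u|^2}N-\gamma_*\Big|+\mathcal W_2\Big(\frac1p\sum_j\delta_{h_j},\mathcal L_*\Big)\le\varepsilon_p,\qquad\Big|\Delta+V^0-\frac1\gamma\Big|\le\frac{C_1\delta}{\sqrt N}.$$
Here $m^0$ and $V^0$ are functions of $(\gamma,h)$. By Lemma 4, we can choose $C_1$ and $\varepsilon_p\to0$ so that our triple is typical with probability tending to one.

Put $\gamma_0=1/(\Delta+V^0)$ and $b=\Theta(\lambda^0)$. Then $b_j=(\gamma-\gamma_0)(m_j^0,-1/2)$, so $|b_j|\le C\delta N^{-1/2}$.

For any $\lambda$, write $\sigma=\beta-m(\lambda)$ and define $W(\lambda)=\mathbb E_{Q_\lambda}\rho_\lambda$, where
$$\rho_\lambda(\beta)=\exp\Big\{-\frac{|X\sigma|^2}{2\Delta}+\frac{|\sigma|^2-NV}{2(\Delta+V)}+\frac N2\ln\Big(1+\frac V\Delta\Big)-b\cdot(T-\mu)\Big\}.$$

**Lemma 5.** *For small $\theta$ and $\lambda=\Theta^{-1}(\theta+b)$,*
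$$\ln\mathcal Z(\theta)=\Lambda(\theta+b)-b\cdot\mu(\lambda)+\ln W(\lambda).\tag{4}$$
*In particular, $\mathcal Z(0)=e^{F(\mu^0)}W(\lambda^0)$. Moreover, $\nu\propto\rho_{\lambda^0}Q_{\lambda^0}$.*

*Proof.* Change measure from $\pi^{\otimes p}$ to $Q_\lambda$. Then use $\theta-\lambda=-\nabla\Phi-b$ together with
$$\nabla\Phi\cdot(T-\mu)=\frac{(y-Xm)\cdot X\sigma}\Delta-\frac{|\sigma|^2-NV}{2(\Delta+V)}.$$
The first term on the right cancels the cross term in $|y-Xm-X\sigma|^2/2\Delta$. ∎

Below, $W$ and its derivatives are evaluated at $\lambda^0$ unless an argument is shown.

### 4.2 Planting the Stationary Point

Given a typical triple, let $\mathbb P'$ be the Gaussian law of $X$ conditioned on $X^\top u=\omega$, and set $y=Xm^0+\Delta u$. Under $\mathbb P'$,
$$X^\top X/\Delta=ww^\top+X_\perp^\top X_\perp/\Delta,\qquad w=\omega/(\sqrt\Delta\,|u|),$$
where $X_\perp$ is $(N-1)\times p$ with i.i.d. $\mathcal N(0,1/N)$ entries. Typicality gives $|w|\le C$ and $\|w\|_\infty\to0$. In this subsection, $m$ and $v_j$ are evaluated at $\lambda^0$.

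**Lemma 6** (proved in Appendix C). *Let $D=\mathrm{diag}(1/v_j-\gamma)$. Uniformly over typical triples and $\gamma'=\gamma+o(1)$,*
$$\big(\mathbb E'\det(X^\top X/\Delta+D)^2\big)^{1/2}\le Ce^{N(\Delta\gamma'-1-\ln(\Delta\gamma'))}\prod_j(D_j+\gamma').$$

**Lemma 7.** *For every measurable $f(\gamma,h,u,X)\ge0$,*
$$\mathbb E\big[\mathbf 1_{\rm typical}\,f/W\big]\le C_\delta\sup_{\rm typical}(\mathbb E'f^2)^{1/2}.$$

*Proof.* Given $X$, the density of $y$ is $(2\pi\Delta)^{-N/2}\mathcal Z(0)$, and $\mathcal Z(0)/W=e^{F(\mu^0)}$.

Fix a grid point $\gamma$. By (3), $h$ is a nondegenerate zero of
$$h\mapsto h-\gamma m-X^\top(y-Xm)/\Delta,$$
whose Jacobian is $(X^\top X/\Delta+D)\,\mathrm{diag}(v_j)$. Write $g=|u|^2/N$, and let $\varphi_g$ be the $\mathcal N(0,g)$ density. By the Kac–Rice inequality, the contribution of $\gamma$ is at most
$$\Big(\frac{\Delta}{2\pi}\Big)^{N/2}\int_{\rm typical}e^{F(\mu^0)}\,\mathbb E'\big[|\det(X^\top X/\Delta+D)|\,f\big]\prod_jv_j\varphi_g(\omega_j)\,dh\,du.\tag{5}$$
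To obtain (5), first take a continuous weight with compact support in $\{u\ne0\}$. Count the zeros with an approximate delta function, apply Fatou's lemma, substitute $y=Xm+\Delta u$, and condition on $X^\top u\sim\mathcal N(0,gI_p)$. The resulting inequality between measures extends to all nonnegative measurable weights.

Let $\psi(h)=\ln\int e^{h\beta-\gamma\beta^2/2}\pi(d\beta)$. By the second typicality condition,
$$F(\mu^0)=\frac N2\big(1-\gamma\Delta+\ln(\gamma\Delta)-\Delta g\big)+\sum_j\Big(\psi(h_j)-h_jm_j+\frac{\gamma m_j^2}2\Big)+O(1).$$
Apply Cauchy–Schwarz in (5), then Lemma 6 with $\gamma'=\sqrt{g\gamma}$. In polar coordinates, $du$ is at most $C\sqrt N(2\pi eg)^{N/2}dg$ times the uniform law of the direction. The factors that do not involve $h$ combine to
$$C\sqrt N\,e^{-N\Delta(\sqrt g-\sqrt\gamma)^2/2}\,dg.\tag{6}$$

At each site, make the increasing substitution $\xi=\gamma m+\sqrt{\gamma/g}\,\omega$. Since $\psi$ is convex and $\psi'=m$,
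$$\begin{aligned}\big(1+(\gamma'-\gamma)v\big)\varphi_g(\omega)e^{\psi(h)-hm+\gamma m^2/2}dh&=\varphi_\gamma(\xi)e^{\psi(h)+(\xi-h)m}d\xi\\&\le\varphi_\gamma(\xi)e^{\psi(\xi)}d\xi.\end{aligned}$$
The last expression is the law of $\gamma\beta+\sqrt\gamma Z$. Under it, $\psi''(\xi)$ has mean $\mathrm{mmse}(\gamma)$.

For typical triples, $|V^0-N^{-1}\sum_j\psi''(\xi_j)|\le C|g-\gamma|$. Also $\Delta+\mathrm{mmse}(\gamma)/\alpha-1/\gamma=2\phi'(\gamma)/\alpha$. Therefore typicality forces
$$|\phi'(\gamma)|\le C\Big(N^{-1/2}+|g-\gamma|+\Big|\frac1p\sum_j\psi''(\xi_j)-\mathrm{mmse}(\gamma)\Big|\Big).$$
By (6) and Hoeffding's inequality, (5) is at most $Ce^{-cN\phi'(\gamma)^2}\sup(\mathbb E'f^2)^{1/2}$. Since $\phi''(\gamma_*)>0$, the exponentials sum to at most $C/\delta$ over the grid points near $\gamma_*$. ∎

### 4.3 Moments of the Remainder

Fix a small $\varepsilon>0$, to be chosen in Step 2 below. With $\sigma^a=\beta^a-m^0$, let $\mathcal E$ be the event
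$$\|X\|\le C_0,\qquad\nu^{\otimes2}\Big(\big||\sigma^1|^2-NV^0\big|\vee|\sigma^1\cdot\sigma^2|>\varepsilon N\Big)\le e^{-2c_0N}.$$
For a suitable $c_0>0$, Lemmas 2 and 3 give $\mathbb P(\mathcal E)\to1$. Define
$$d=\mathbb E_\nu T-\mu^0,\qquad\mathsf c=(\gamma_0I-X^\top X/\Delta)(\bar\beta-m^0),$$
$$R_k=W\nabla^kW-\nabla W\otimes\nabla^{k-1}W.$$
We regard $R_k$ as a $2p\times(2p)^{k-1}$ matrix.

**Lemma 8.** *Uniformly over typical triples, $\mathbb E'[W^4\mathbf 1_{\mathcal E}]\le C$. Uniformly over typical triples with $\mathbb P'(\mathcal E,\,W\ge1/N)\ge1/N$:*

1. $\mathbb E'[|\nabla W|^2\mathbf 1_{\mathcal E}]\le C$.
2. $\mathbb E'[\|R_k\|^4\mathbf 1_{\mathcal E}]\to0$ *for each* $k\ge2$.
3. $\mathbb E'[(\|\nabla W\|_4^4+W^4\|\mathsf c\|_4^4)\mathbf 1_{\mathcal E}]\to0$.
4. $\mathbb E'[W^2(|\theta_p\cdot d|-C\delta)_+^2\mathbf 1_{\mathcal E}]\to0$ *for deterministic unit vectors* $\theta_p$.

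*Proof.* It suffices to consider an arbitrary sequence of triples, and we may pass to subsequences. Steps 1–3 compute moments with a cutoff on the overlaps, and Step 4 removes the cutoff.

**Step 1: replicas.** Take $\ell\le8$ independent replicas $\beta^a\sim Q_{\lambda^a}$, each with its own $\sigma^a$, $\mu^a$ and $V^a$. Put
$$Y_{ab}=\frac{\sigma^a\cdot\sigma^b-\mathbf 1_{a=b}NV^a}{\sqrt N},\qquad\zeta_a=w\cdot\sigma^a,\qquad\zeta_a'=b\cdot(T(\beta^a)-\mu^a).$$
Let $\chi\in[0,1]$ be a smooth function of $Y/\sqrt N$. It equals one when $\max|Y_{ab}|\le\varepsilon\sqrt N$ and zero when $\max|Y_{ab}|\ge2\varepsilon\sqrt N$. The truncated version of $\prod_aW(\lambda^a)$ is
$$U=\mathbb E_{\otimes_aQ_{\lambda^a}}\Big[\chi\prod_a\rho_{\lambda^a}(\beta^a)\Big].$$

Set $S_{ab}=\sigma^a\cdot\sigma^b/N$ and $\tilde Y_{ab}=Y_{ab}/\sqrt{N(\Delta+V^a)(\Delta+V^b)}$. Averaging over $X_\perp$ produces the factor $\det(I+S/\Delta)^{-(N-1)/2}$. Hence $\mathbb E'U=\mathbb E_{\otimes_aQ_{\lambda^a}}G$, where
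$$G=\chi\det(I+S/\Delta)^{1/2}\exp\Big\{\frac N2\big[\mathrm{tr}\,\tilde Y-\ln\det(I+\tilde Y)\big]-\sum_a\Big(\frac{\zeta_a^2}2+\zeta_a'\Big)\Big\}.$$
We view $G$ as a function of $((Y_{ab})_{a\le b},\zeta,\zeta',(V^a))$.

At $V^a=V^0$, the function $G$ and its derivatives in $(Y,\zeta,\zeta')$ converge locally uniformly to those of
$$G_\infty=(\gamma_*\Delta)^{-\ell/2}\prod_{a<b}e^{\gamma_*^2Y_{ab}^2/2}\prod_ae^{\gamma_*^2Y_{aa}^2/4-\zeta_a^2/2-\zeta_a'}.\tag{7}$$
Any fixed derivative of $G$ at $V^a=V^0$, even after a bounded shift of $(Y,\zeta,\zeta')$, is bounded by $Ce^{C(|Y|+|\zeta|+|\zeta'|)}\bar G$. Here
$$\bar G=\mathbf 1\{\max|Y_{ab}|\le3\varepsilon\sqrt N\}\exp\Big\{(1+C_2\varepsilon)\frac{\gamma_*^2}4\mathrm{tr}\,Y^2-\frac{|\zeta|^2}2\Big\},$$
and $C_2$ does not depend on the derivative.

**Step 2: integrability.** Set every $\lambda^a=\lambda^0$. Then $\zeta_a'=-\frac12\sqrt N(\gamma-\gamma_0)Y_{aa}$. The coefficient is $O(\delta)$, and we may assume that it converges.

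The vector $\Xi=(Y,\zeta)$ is a sum of independent centered site terms. The $j$-th term is $O(r_j)$, where
$$r_j=N^{-1/2}+|w_j|,\qquad\sum_jr_j^2\le C,\qquad\max_jr_j\to0.$$
So $\Xi$ is sub-Gaussian and converges to a centered Gaussian vector, with covariance $\mathsf S$ say. In this limit, the variables $Y_{ab}$ with $a<b$ and the pairs $(Y_{aa},\zeta_a)$ are mutually independent.

Write $\gamma_*^2\mathrm{tr}\,Y^2/4-|\zeta|^2/2=\Xi^\top\mathsf M\,\Xi/2$. We claim that every eigenvalue of $\mathsf S\mathsf M$ is less than one. For $Y_{ab}$ with $a<b$, the eigenvalue is $A$, so (1) applies.

For the pair $(Y_{aa},\zeta_a)$, let $h\sim\mathcal L_*$ and $v=v(h)=\mathrm{Var}(\beta\mid h)$. The third and fourth conditional cumulants are $v'$ and $v''$. Put $K=\gamma_*^2\mathbb Ev''/\alpha$. The density of $h$ has logarithmic derivative $-\omega/\gamma_*$, so $\mathbb E[\omega f]=\gamma_*\mathbb Ef'$. Applying this to $f=v'$ and $f=\omega v$ and using (1), we find the limiting covariances
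$$\frac{\gamma_*^2}2\mathrm{Var}\,Y_{aa}=A+\frac K2,\qquad\frac{\gamma_*^2}2\mathrm{Cov}(Y_{aa},\zeta_a)^2=\frac{K^2}{2\Delta\gamma_*},\qquad1+\mathrm{Var}\,\zeta_a=\frac{1-A+K}{\Delta\gamma_*}.$$
The last identity shows that $1-A+K>0$. On this block, therefore,
$$\det(I-\mathsf S\mathsf M)=\frac{(1-A)(1-A+K/2)}{\Delta\gamma_*}>0.$$
The block has real eigenvalues, and one is nonpositive because $\det(\mathsf S\mathsf M)\le0$. So the other is less than one, which proves the claim.

Choose $\eta>0$ with $\mathsf M\prec(\mathsf S+\eta I)^{-1}$. For large $N$,
$$\ln\mathbb Ee^{t\cdot\Xi}\le\tfrac12t^\top(\mathsf S+\eta I)t\qquad\text{whenever }|t|\le c\sqrt N.$$
To see this, use a Taylor expansion at the sites with $r_j\le L/\sqrt N$ and Hoeffding's lemma at the others. By $\mathcal W_2$ convergence, the latter sites contribute arbitrarily little to $\sum_jr_j^2$ when $L$ is large.

By Chernoff's bound, the unit cube at $x$ has probability at most $\exp\{-\frac12x^\top(\mathsf S+\eta I)^{-1}x+C|x|\}$ whenever $|x|\le c'\sqrt N$. Also, $\bar G>1$ only if $|\Xi|\le C\varepsilon\sqrt N$. Summing over cubes shows that, for sufficiently small $\varepsilon$ and some $q>1$,
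$$\mathbb E\bar G^q\le C.\tag{8}$$

By (8) and Hölder's inequality, every fixed derivative of $G$ is uniformly integrable. Expectations of derivatives in $Y$ thus converge to their Gaussian values for (7). This holds uniformly when a bounded number of sites is omitted from the sums. Finally, $W^4\le2U$ on $\mathcal E$ when $\ell=4$, which proves the first assertion of the lemma.

**Step 3: derivatives.** Let $\xi_j$ be the contribution of site $j$ to $(Y,\zeta,\zeta',(V^a-V^0))$. It and its derivatives in $(\lambda_j^1,\dots,\lambda_j^\ell)$ are $O(r_j)$. Its $V$-components are deterministic, are $O(1/N)$, and vanish at $\lambda^0$. Its other components are centered for *every* value of the parameters.

Let $\partial$ be a mixed derivative in these parameters at $\lambda^0$ that involves at least two replicas. Each component of $\mathbb E\xi_j$ depends on at most one replica, so $\partial\mathbb E\xi_j=0$. Up to $O(N^{-2})$, the only entries of $\mathbb E\xi_j\xi_j^\top$ that depend on several replicas are the variances $v_j^av_j^b/N$ of the $Y_{ab}$-components. Taylor's formula therefore gives
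$$\partial\,\mathbb Ef(x+\xi_j)=\begin{cases}\dfrac{\partial(v_j^av_j^b)}{2N}\,\partial_{Y_{ab}}^2f(x)+O(r_j^3)&\text{if $\partial$ involves exactly the replicas }a,b,\\[2mm]O(r_j^3)&\text{if $\partial$ involves at least three replicas.}\end{cases}\tag{9}$$
The remainders are controlled by finitely many derivatives of $f$ near $x$.

For $a\ne b$, let $\mathcal D_{ab}=\sum_j\nabla_{\lambda_j^a}\cdot\nabla_{\lambda_j^b}$. Expand $\prod_{a<b}\mathcal D_{ab}^{n_{ab}}\,\mathbb E'U$ as a sum over sites, and apply (9) once at each distinct site. By Step 2, the remainders total $O(\max_jr_j)$.

A main term survives only if different pairs $\{a,b\}$ use different sites. Dropping this restriction changes the sum of main terms by $O(1/N)$. The Gaussian expectations factor by (7). Hence
$$\prod_{a<b}\mathcal D_{ab}^{n_{ab}}\,\mathbb E'U=c_*^\ell\prod_{a<b}c_N(n_{ab})+o(1),\tag{10}$$
where $c_*$ and $c_N(n)$ are bounded and $c_N(n)$ does not depend on the pair.

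We now evaluate the truncated versions of the four claims.

*Claim 1.* The quantity $|\nabla W|^2$ is $\mathcal D_{12}$ applied to $W(\lambda^1)W(\lambda^2)$. Its truncated mean is bounded by (10).

*Claim 2.* Use the replicas $1,\dots,4,1',\dots,4'$. The quantity $\mathrm{tr}[(R_kR_k^\top)^2]$, which bounds $\|R_k\|^4$, results from applying
$$(\mathcal D_{14}-\mathcal D_{14'}-\mathcal D_{1'4}+\mathcal D_{1'4'})(\mathcal D_{23}-\mathcal D_{23'}-\mathcal D_{2'3}+\mathcal D_{2'3'})\,\mathcal D_{12}^{k-1}\mathcal D_{34}^{k-1}$$
to $\prod_aW(\lambda^a)$. Each of the sixteen terms involves four distinct pairs, with multiplicities $1,1,k-1,k-1$. By (10) they have the same truncated mean up to $o(1)$. Their signs sum to zero.

*Claim 3.* Each term of $\|\nabla W\|_4^4$ differentiates four replicas at one site. By (9), the truncated mean is $O(\sum_jr_j^3)=o(1)$.

Next replace $\sigma$ by $\sigma+\tau$ in the terms $|X\sigma|^2$ and $|\sigma|^2$ of $\rho_{\lambda^0}$. Then $W\mathsf c=\nabla_\tau W$ at $\tau=0$. Make the same shift in $Y$ and $\zeta$, and apply $\sum_j\partial_{\tau_j^1}\partial_{\tau_j^2}\partial_{\tau_j^3}\partial_{\tau_j^4}$ to $\mathbb EG$. In the chain rule, terms with at least three derivatives of $G$ contribute $O(\sum_jr_j^3)$. What remains is
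$$\frac pN\,\mathbb E\big[(\partial_{Y_{12}}\partial_{Y_{34}}+\partial_{Y_{13}}\partial_{Y_{24}}+\partial_{Y_{14}}\partial_{Y_{23}})G\big].$$
This tends to zero, because both (7) and the limiting law are even in each $Y_{ab}$ with $a<b$.

*Claim 4.* Let $\vartheta_a=\theta_p\cdot(T(\beta^a)-\mu^0)$. Separate the sites at which $\theta_p$ exceeds a threshold that tends to zero sufficiently slowly. These sites contribute negligibly to $\Xi$. So along a subsequence, $\vartheta_a$ converges to a variable jointly Gaussian with $(Y_{aa},\zeta_a)$, plus an independent centered variable. The two replica blocks and $Y_{12}$ remain independent.

Let $t_*$ be the mean of this limit when its law is reweighted by the single-replica factor in (7). That factor is even apart from a tilt $e^{O(\delta)Y_{aa}}$, so $|t_*|\le C\delta$. The truncated mean of $W^2(\theta_p\cdot d-t_*)^2$ is $\mathbb E[(\vartheta_1-t_*)(\vartheta_2-t_*)G]$, which tends to zero.

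**Step 4: removing the cutoff.** Let $\mathcal Q\ge0$ be one of the quantities in Step 3, and let $\mathcal Q_\chi$ be its truncated version, which need not be nonnegative. Let $U^+$ be $U$ at $\lambda^0$, with $\chi$ replaced by the indicator of its support. Then
$$|\mathcal Q_\chi|\le N^C(1+\|X\|)^CU^+.$$

Define $\mathcal E'\supset\mathcal E$ by replacing $(C_0,2c_0)$ with $(C_0+1,c_0)$. A perturbation of $X_\perp$ of operator norm $\eta\le1$ changes $\ln\rho_{\lambda^0}$ on $\mathcal E$ by at most $C\eta N$. So $\mathcal E'$ contains a neighborhood of $\mathcal E$ of constant radius. On $\mathcal E'$,
$$W^\ell\le2U^+,\qquad|\mathcal Q-\mathcal Q_\chi|\le N^Ce^{-c_0N}U^+.$$

Reweighting $X_\perp$ by $\prod_a\rho_{\lambda^0}(\beta^a)$ gives the law of
$$X_\perp\Big(I+\frac1{N\Delta}\sum_a\sigma^a\sigma^{a\top}\Big)^{-1/2}.$$
Let $\mathbb P''$ be the law of this matrix when the $\beta^a\sim Q_{\lambda^0}$ are independent. By (8) and Hölder's inequality, there is $c>0$ such that every event $\mathcal A$ satisfies
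$$\mathbb E'[(1+\|X\|)^CU^+\mathbf 1_{\mathcal A}]\le C'\,\mathbb P''(\mathcal A)^c.\tag{11}$$

The hypothesis of the lemma gives $\mathbb E'[U^+\mathbf 1_{\mathcal E}]\ge N^{-\ell-1}/2$. By (11), $\mathbb P''(\mathcal E)\ge N^{-C}$. Apply the blowing-up property to $(\sqrt NX_\perp,\beta^1,\dots,\beta^\ell)$. A displacement of size $\eta\sqrt p$ from a point giving $\mathcal E$ moves the matrix above by $O(\eta)$ in operator norm. Hence $\mathbb P''(\mathcal E'^c)\le e^{-cN}$.

Using (11) again, $\mathbb E'[|\mathcal Q_\chi|\mathbf 1_{\mathcal E'^c}]\to0$. Therefore
$$\mathbb E'[\mathcal Q\mathbf 1_{\mathcal E}]\le\mathbb E'[\mathcal Q\mathbf 1_{\mathcal E'}]=\mathbb E'\mathcal Q_\chi+o(1),$$
and Step 3 completes the proof. ∎

### 4.4 Comparison of the Cumulants

Lemma 7 with $f=1$ shows that $1/W=O_P(1)$. Taking $f=W\mathbf 1_{\mathcal E\cap\mathcal A}$ and using the fourth moment bound gives, for every event $\mathcal A$,
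$$\mathbb P(\text{typical},\mathcal E,\mathcal A)\le C_\delta\sup_{\rm typical}\mathbb P'(\mathcal E\cap\mathcal A)^{1/4}.$$
Apply this to events contained in $\{W\ge\eta\}$, with $\eta>0$ fixed. Triples that violate the additional hypothesis of Lemma 8 give such events probability below $1/N$ on $\mathcal E$. For the other triples, use Lemma 8 and Markov's inequality.

Write $\mathsf a=\nabla\ln W$. Letting $\eta\downarrow0$, we obtain in the original model
$$|\mathsf a|=O_P(1),\qquad\|\mathsf a\|_\infty+\|\mathsf c\|_\infty+\frac{\|R_k\|}{W^2}=o_P(1),\qquad|\theta_p\cdot d|\le C\delta+o_P(1).$$
By induction on $k$, $\|\nabla^kW/W-\mathsf a^{\otimes k}\|=o_P(1)$ in the multilinear norm. The moment–cumulant formula then gives
$$\|\nabla^k\ln W\|=o_P(1),\qquad k\ge2.\tag{12}$$

Put $d'=J^{-\top}\mathsf a$, with $J$ evaluated at $\lambda^0$. Differentiating (4) once gives $|d-d'|\le C\delta$, so $|d|=O_P(1)$. A direct computation gives
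$$\nabla^2\Phi\,d=(\mathsf c_j,0)_{j\le p}+\tfrac N2\gamma_0^2\,(\nabla V\cdot d)\,\nabla V.$$
The entries of the last term are $O_P(N^{-1/2})$, uniformly. Thus
$$\|\nabla^2\Phi\,d'\|_\infty\le C\delta+o_P(1).\tag{13}$$
Since $d'=\mathsf a+B\nabla^2\Phi\,d'$, also $\|d\|_\infty\le C\delta+o_P(1)$. As $|\mu^0-\hat\mu|\le C\delta$ and $\delta$ is arbitrary, part (b) follows.

For part (a), differentiate (4) $k\ge2$ times along a direction $|\theta|\le1$. The first two terms give $\nabla^k\Lambda(0)[\theta,\dots,\theta]+O(\delta)$. By (12) and the chain rule, the third gives $\mathsf a\cdot\lambda^{(k)}+o_P(1)$. By (2) and (13),
$$|\mathsf a\cdot\lambda^{(k)}|=|d'\cdot J\lambda^{(k)}|\le\|\nabla^2\Phi\,d'\|_\infty\|z_k\|_1+o_P(1)\le C_k\delta+o_P(1).$$
All these estimates are uniform in $\theta$. Letting $\delta\downarrow0$ proves Theorem 1. ∎

## 5 CONCLUSION

Under Assumption 1, the TAP free energy determines the posterior cumulants of order at least two in all directions, although it is optimized over product measures. In particular, linear response recovers the posterior covariance in operator norm.

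The theorem gives no convergence rate, and it uses both the Gaussian design and the matched prior. Two-point priors are excluded by our parametrization and by Lemma 2. For a direction chosen from the data, we bound the error of the TAP mean only by $O_P(1)$. Identifying this correction would allow the uniform limit in Corollary 1 to be centered by an explicit formula.

# Supplementary Materials

## A PROOF OF LEMMA 3

**Removing the absolute value in Lemma 1.** Apply the Dovbysh–Sudakov theorem (Panchenko, 2013) to a subsequential limit of the overlaps $\beta^a\cdot\beta^b/p$. The off-diagonal entries are inner products of i.i.d. samples from a random measure on a Hilbert space. Their absolute value is constant, so this measure is supported on an antipodal pair.

Suppose that two distinct points are charged with positive probability. An average of $k$ samples of each type then has squared norm $O(p/k)$. But by the Nishimori identity, each sample has inner product at least $cp$ with $X^\top y$, whose norm is $O(\sqrt p)$. This is impossible for large $k$. Hence the signed overlap converges, and $|\bar\beta-\beta_0|^2/p\to E(a)$ in probability.

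Now fix $\varepsilon$. We choose $\varepsilon_1$, then $\eta_2$, then $\eta_1\le\eta_2$, each sufficiently small. Form a smaller data set by deleting $\eta_1N$ rows and a larger one by adding $\eta_2N$ rows, with both sampling ratios covered by Lemma 1. Let $m_1,m_2$ be their posterior means and $E_1,E_2$ their limiting errors. Let $\nu_1$ be the posterior for the smaller set. Put
$$e=\beta_0-m_1,\qquad\sigma=\beta-m_1,\qquad\mathcal B=\{\beta:|\sigma\cdot e|>\varepsilon_1p\}.$$

**The set $\mathcal B$ has small mass.** Using the added rows, the average of $N(x_i\cdot\sigma)(y_i-x_i\cdot m_1)$ estimates $\sigma\cdot e$. By Bernstein's inequality, its error exceeds $\varepsilon_1p/4$ with probability at most $2e^{-4c_1p}$, where $c_1>0$ does not depend on $\eta_1$.

Draw $\lceil e^{2c_1p}\rceil$ samples from $\nu_1$ and compute this estimate for each. If some estimate has absolute value at least $3\varepsilon_1p/4$, let $\tilde\sigma$ be the corresponding $\sigma$ times the sign of the estimate. Otherwise let $\tilde\sigma=0$. With probability $1-o(1)$,
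$$\tilde\sigma\cdot e\ge\tfrac12\varepsilon_1p\,\mathbf 1\{\nu_1(\mathcal B)>e^{-c_1p}\}.$$
The vector $\tilde\sigma$ is a randomized function of the larger data set, so
$$\mathbb E[\tilde\sigma\cdot e]=\mathbb E[\tilde\sigma\cdot(m_2-m_1)]\le Cp\sqrt{E_1-E_2+o(1)}.$$
By continuity of $E$, a small $\eta_2$ therefore ensures that $\nu_1(\mathcal B)\le e^{-c_1p}$ with probability at least $0.9$.

**Restoring the deleted rows.** Let $(X',y')$ be the $n$ deleted rows and $r=y'-X'm_1$. Write $\varphi_\tau$ for the $\mathcal N(0,\tau I_n)$ density. Then
$$\nu(d\beta)\propto\varphi_\Delta(r-X'\sigma)\,\nu_1(d\beta).$$

The normalizer is the conditional density of $y'$ given the other data. By Markov's inequality it is, with high probability, at least $p^{-1}$ times any other given conditional density. Take that density to be $\varphi_{\tau_1}(r)$, with $\tau_1=\Delta+E_1/\alpha$. Since $|r|^2/n\to\tau_1$, the normalizer is at least $e^{-o(p)}(2\pi e\tau_1)^{-n/2}$. Consequently $\nu(\mathcal B)\le e^{-c_1p+Cn}$, which is exponentially small if $\eta_1$ is small.

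For $\beta\notin\mathcal B$, condition on $r$, $\beta_0$ and the smaller data set. The conditional mean of $\varphi_\Delta(r-X'\sigma)$ is $\varphi_{\tau_\beta}((1-t)r)$, where
$$\tau=\Delta+\frac{|e|^2}N,\qquad t=\frac{\sigma\cdot e}{N\tau}=O(\varepsilon_1),\qquad\tau_\beta=\Delta+\frac{|\sigma|^2}N-t^2\tau.$$
Its ratio to the lower bound on the normalizer is at most
$$\exp\Big\{-\frac n2\Big(\ln\frac{\tau_\beta}{\tau_1}+\frac{\tau_1}{\tau_\beta}-1-C\varepsilon_1\Big)\Big\}.$$
If $\big||\beta-\beta_0|^2-2pE_*\big|>\varepsilon p$, then $|\tau_\beta-\tau_1|\ge\varepsilon/2\alpha$. The ratio is then exponentially small, provided $\varepsilon_1\ll\varepsilon^2$. By Markov's inequality, with probability at least $0.8$,
$$\nu\Big(\big||\beta-\beta_0|^2-2pE_*\big|>\varepsilon p\Big)\le e^{-cp}.\tag{14}$$

**Amplification.** Intersect this event with bounds on $\|X\|$ and $|z|/\sqrt p$. Apply the blowing-up property to $(\sqrt NX,z,\beta_0)$. A displacement of size $\eta\sqrt p$ changes the log-likelihood and $|\beta-\beta_0|^2$ by at most $C\eta p$, uniformly in $\beta$. So (14), with $(2\varepsilon,c/2)$ in place of $(\varepsilon,c)$, holds with probability at least $1-e^{-c'p}$.

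By the Nishimori identity and Markov's inequality, the following holds with high probability. Outside a set of exponentially small $\nu^{\otimes2}$-mass, $|\beta^1-\beta^2|^2=2pE_*+O(\varepsilon p)$. Averaging over both samples gives $\mathrm{tr}\,\mathrm{Cov}_\nu(\beta)=pE_*+O(\varepsilon p)$. Averaging over $\beta^2$ alone gives $|\beta^1-\bar\beta|^2=pE_*+O(\varepsilon p)$, again outside exponentially small mass. Polarization completes the proof. ∎

## B PROOF OF LEMMA 4

Lemmas 2 and 3 give $\hat V\to E_*/\alpha$, so $\hat\gamma\to\gamma_*$.

Delete the first two columns $x_1,x_2$ of $X$, and subtract their contribution from $y$. Let $\nu'$ be the posterior in the reduced model, and let $r$ be the residual of a sample from $\nu'$. Put
$$\bar r=\mathbb E_{\nu'}r,\qquad\tilde r=r-\bar r,\qquad g'=\frac{|\bar r|^2}{N\Delta^2},\qquad g=\frac{|y-X\bar\beta|^2}{N\Delta^2}.$$

The log-density of $\nu'$ relative to the corresponding marginal of $\nu$ is uniformly $O_P(\sqrt p)$. So the estimate of Lemma 3 also holds for $\nu'$. It follows that the two means differ by $o_P(\sqrt p)$, and that the covariance of $\nu'$ has Frobenius norm $o_P(p)$. Hence $g-g'=o_P(1)$, and both $\tilde r^1\cdot\tilde r^2$ and $\tilde r\cdot\bar r$ are $o_P(N)$. The Nishimori identity gives $|r|^2/N\to\Delta$, so
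$$|\tilde r|^2/N=\Delta-\Delta^2g'+o_P(1).$$

Write $t_i=\beta_{0,i}-\beta_i$ and $x=t_1x_1+t_2x_2$. Relative to $\pi^{\otimes2}$, the posterior density of $(\beta_1,\beta_2)$ is proportional to
$$e^{-|x|^2/2\Delta-x\cdot\bar r/\Delta}\,\mathbb E_{\nu'}e^{-x\cdot\tilde r/\Delta}.$$
The deleted columns are independent of the reduced model. Restrict to the event that the reduced design has bounded norm, and compute the first two moments of the last factor over $(x_1,x_2)$. This shows that it equals $e^{|t|^2(1/\Delta-g')/2}+o(1)$ in $L^2$, uniformly over bounded $t$. Thus the posterior of $(\beta_1,\beta_2)$ is within $o_P(1)$, in total variation, of the posterior for two independent scalar channels of strength $g'$.

Let $f=\mathrm{mmse}-E_*$. By exchangeability of the coordinates and Lemma 3,
$$\mathbb Ef(g)^2=\mathbb E\big[f(g)(\mathrm{Var}_\nu\beta_1-E_*)\big]+o(1)=\mathbb E\big[f(g)\big(p^{-1}\mathrm{tr}\,\mathrm{Cov}_\nu\beta-E_*\big)\big]+o(1)\to0.$$
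Since $\mathrm{mmse}$ is strictly decreasing, $g\to\gamma_*$. By Lemma 2, $|\hat u|^2/N\to\gamma_*$ as well.

The two-coordinate limit also shows that the empirical law of $\bar\beta$ converges weakly to the law of $\mathbb E[\beta\mid h]$ with $h\sim\mathcal L_*$. The same then holds for $\hat m$. Inverting the strictly increasing posterior mean map gives weak convergence for $\hat h$.

Finally, $X^\top(y-X\bar\beta)=\sqrt\Delta\,\mathbb E[X^\top z\mid X,y]$ has coordinates with bounded fourth moments. So $\hat h$ is within $o_P(\sqrt p)$ of a vector with this property. This upgrades weak convergence to convergence in $\mathcal W_2$. ∎

## C PROOF OF LEMMA 6

Let $H=X_\perp^\top X_\perp/\Delta+D$ and $n=N-1$.

**Positivity.** Write $|X_\perp x|^2/\Delta=\max_a\{2a\cdot X_\perp x-\Delta|a|^2\}$. Let $Z_1\in\mathbb R^n$ and $Z_2\in\mathbb R^p$ be independent standard Gaussian vectors. Gordon's inequality (see Thrampoulidis et al., 2015) gives
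$$\mathbb P(\lambda_{\min}(H)<c)\le2\,\mathbb P\Big(\min_{|x|=1}\Big\{\frac{(|Z_1|+Z_2\cdot x)_+^2}{N\Delta}+x^\top Dx\Big\}\le c\Big).$$
For $t$ near $\gamma$, Cauchy–Schwarz gives
$$x^\top(D+t)x\ge(Z_2\cdot x)^2\Big/\sum_j\frac{Z_{2,j}^2}{D_j+t}.$$
Minimizing over $Z_2\cdot x$ shows that the minimum above is at least
$$\Big(\Delta+\frac1N\sum_j\frac1{D_j+t}\Big)^{-1}-t-o_P(1).$$
At $t=\gamma$, the deterministic part tends to zero and its derivative tends to $A-1<0$. Taking $t$ slightly below $\gamma$ shows that $\mathbb P'(H\succeq cI)\to1$ for some $c>0$.

**The signed first moment.** Expand in principal minors and apply Cauchy's formula:
$$\mathbb E'\det H=\sum_{|S|\le n}\frac{n!}{(n-|S|)!}(N\Delta)^{-|S|}\prod_{j\notin S}D_j=\frac{n!}{2\pi i}\oint\frac{e^\zeta}{\zeta^{n+1}}\prod_j\Big(D_j+\frac\zeta{N\Delta}\Big)d\zeta.$$
Take $\zeta=N\Delta\gamma'e^{it}$. The inequality $1+x\le e^x$ gives
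$$|D_j+\gamma'e^{it}|\le(D_j+\gamma')\exp\Big\{-\frac{\gamma'D_j(1-\cos t)}{(D_j+\gamma')^2}\Big\}.$$
By typicality and (1),
$$N\Delta\gamma'+\sum_j\frac{\gamma'D_j}{(D_j+\gamma')^2}=N(1-A+o(1)).$$
So the angular integral contributes $O(N^{-1/2})$. By Stirling's formula, $|\mathbb E'\det H|$ is at most the right side of the lemma.

**Concentration.** Let $f(x)=\ln\max(|x|,c)$ and $L=\mathrm{tr}\,f(H)$. Because $X_\perp^\top X_\perp/\Delta\preceq H+\gamma I$, we have $\|X_\perp f'(H)\|_F^2\le Cp$ wherever the derivative exists. Thus $L$ is a $C$-Lipschitz function of $\sqrt NX_\perp$. Gaussian concentration gives $(\mathbb E'e^{2L})^{1/2}\le Ce^{\mathbb E'L}$.

Now $|\det H|\le e^L$, and $\det H=e^L$ when $H\succeq cI$. Hence $\mathbb E'\det H\ge(1-o(1))e^{\mathbb E'L}$.

Finally, adding $ww^\top$ raises each eigenvalue, and the increases sum to $|w|^2$. So it changes $L$ by at most $|w|^2/c$, and $|\det(H+ww^\top)|\le Ce^L$. Combining these bounds proves the lemma. ∎
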